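# Optimal Hessian/Jacobian-Free Nonconvex-PL Bilevel Optimization without a Unique Minimizer: The Condition Number Enters the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak-Łojasiewicz (PL) condition is used in bilevel optimization to model over-parameterized lower-level problems. Such problems have many minimizers, and the one that matters in practice is the one that training reaches. The known $O(\epsilon^{-2})$ bounds for finding a hyper-gradient of norm at most $\epsilon$ rely on assumptions that make this choice irrelevant. We determine the complexity without those assumptions, when the lower-level solution is the limit of gradient descent with step size $\lambda$ from a fixed initialization. If the lower level is $\mu$-PL and its curvature is at least $-\ell$, then

$$\Theta\big(\epsilon^{-2-2\alpha}\big),\qquad \alpha=\frac{\ln(1+\lambda\ell)}{-\ln(1-\lambda\mu)},$$

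upper-level gradients are necessary and sufficient. Under smoothness alone, $\alpha$ is proportional to the condition number $\kappa$, so no method has complexity polynomial in $\kappa$ and $1/\epsilon$. A Hessian/Jacobian-free method attains the bound, using only a factor $O(\log^2(1/\epsilon))$ more lower-level gradients. The lower bound holds for all randomized algorithms, even those that know the lower-level function. We also show that the local PL condition in attraction basins implies the global one, so the same complexity holds in that setting.

## 1. Introduction

Bilevel optimization describes learning tasks in which one optimization problem is nested in another, such as hyper-parameter learning and meta learning. We consider the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x)=F^\diamond(x)+\phi(x),\qquad F^\diamond(x)=f\big(x,y^\diamond(x)\big),\qquad\text{(Upper-Level)}\tag{1}$$

$$\text{s.t.}\quad y^\diamond(x)=\lim_{k\to\infty}y_k(x),\qquad y_{k+1}(x)=y_k(x)-\lambda\nabla_yg\big(x,y_k(x)\big).\qquad\text{(Lower-Level)}$$

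The initialization $y_0\in\mathbb R^p$ and the step size $\lambda$ are fixed. The function $f$ may be nonconvex, and $\phi$ is proper, closed and convex. The function $g(x,\cdot)$ may be nonconvex but satisfies the PL condition, so $y^\diamond(x)$ is one of its global minimizers.

Liu et al. (2022) and Huang (2024) call $y^\diamond(x)$ the *attraction point*, and Vicol et al. (2022) call Problem (1) the *cold-start* problem. In hyper-parameter learning, $F^\diamond(x)$ is the validation loss of a model trained from scratch with hyper-parameters $x$. If the minimizer is unique, Problem (1) is the usual bilevel problem.

**Table 1.** Gradient complexity of finding a hyper-gradient of norm at most $\epsilon$. SC means strongly convex. Huang (2024) bounds the squared norm, and in that convention every exponent of $\epsilon$ is halved.

| Reference | $g(x,\cdot)$ | Further condition | Complexity |
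|---|---|---|---|
| Chen, Ji and Zhang (2025) | SC | none | $\tilde O(\kappa^{7/2}\epsilon^{-2})$, $\Omega(\kappa^{5/2}\epsilon^{-2})$ |
| Chen, Xu and Zhang (2024) | PL | $\sigma f+g$ uniformly PL; $f$ has a Lipschitz Hessian | $\tilde O(\epsilon^{-2})$ |
| Huang (2024) | PL / local PL | nonsingular Hessian at minimizers | $O(\epsilon^{-2})$ |
| **This paper** | PL / local PL | **none** | $\tilde\Theta(\epsilon^{-2-2\alpha})$, $\kappa/2\le\alpha\le\kappa$ |

When the lower level is strongly convex, the implicit function theorem gives the hyper-gradient, and the complexity is $\epsilon^{-2}$ times a power of $\kappa$. Huang (2024) proposed the Hessian/Jacobian-free method HJFBiO for PL lower levels and stated the rate $\epsilon^{-2}$ for $F^\diamond$. That analysis assumes that $\nabla^2_{yy}g$ is nonsingular at the minimizers. This excludes the over-parameterized models that motivate the PL condition, since their minimizers form a manifold.

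On such a manifold, the equation $\nabla_yg=0$ no longer determines the derivative of $y^\diamond$. That derivative depends on the whole training trajectory, and negative curvature along the trajectory amplifies it. This leads to the following question.

> **What is the optimal complexity of nonconvex-PL bilevel optimization when training selects one of many lower-level minimizers?**

We answer it with matching upper and lower bounds. Our contributions are as follows.

1. We prove that $y^\diamond$ is continuously differentiable, and that its derivative grows at most like the power $\alpha$ of the initial lower-level gradient. This power is sharp. The proof needs the exact worst-case rate of gradient descent on PL functions, which we establish.
2. We give a Hessian/Jacobian-free method that uses $O(\epsilon^{-2-2\alpha})$ gradients of $f$ and $\tilde O(\epsilon^{-2-2\alpha})$ gradients of $g$.
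3. We prove that every randomized algorithm needs $\Omega(\epsilon^{-2-2\alpha})$ queries. If the initial lower-level gradient is bounded by a constant for all $x$, then $2^{\Omega(\kappa)}$ queries are still needed, even for constant accuracy.
4. We prove that the local PL condition in attraction basins implies the global PL condition.

### Notations

$\|\cdot\|$ is the Euclidean or operator norm, and $H^\dagger$ is the pseudo-inverse of $H$. The $p\times d$ matrix $\nabla^2_{yx}g$ is the derivative of $\nabla_yg$ with respect to $x$. The notation $\tilde O$ hides logarithms. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ involve positive constants that depend only on $\mu,\ell,\lambda$. No constant depends on the dimensions.

## 2. Preliminaries

### 2.1 Mild Assumptions

Let $L$ be a common bound on the smoothness constants below. Dividing $f,\phi,g$ by $L$ and multiplying $\lambda$ by $L$ leaves $y^\diamond$ unchanged, so we take $L=1$. Throughout,

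$$\kappa=1/\mu\ge2,\qquad 0<\ell\le1,\qquad 0<\lambda\le1 .$$

**Assumption 2.1.** For every $x$, the function $g(x,\cdot)$ attains its minimum, and

$$\|\nabla_yg(x,y)\|^2\ge2\mu\big(g(x,y)-\min g(x,\cdot)\big)\quad\text{for all }y .$$

**Assumption 2.2.** The function $g$ is $C^2$, and each block of its Hessian has norm at most $1$. The blocks $\nabla^2_{yx}g$ and $\nabla^2_{yy}g$ are $1$-Lipschitz in $x$ and in $y$. Moreover, $\nabla^2_{yy}g\succeq-\ell I$.

**Assumption 2.3.** The gradients $\nabla_xf$ and $\nabla_yf$ are $1$-Lipschitz in $x$ and in $y$, and $\|\nabla_yf\|\le1$.

**Assumption 2.4.** The starting point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|\nabla_yg(x_0,y_0)\|\le B$.

For $\ell=1$ the curvature bound is automatic, and these are the assumptions of Huang (2024) with nonsingularity removed. A smaller $\ell$ describes a lower level that is closer to convex. We also study the following special case.

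**Assumption 2.5 (optional).** $\|\nabla_yg(x,y_0)\|\le B$ for all $x\in\operatorname{dom}\phi$.

A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}\big(0,\nabla F^\diamond(x)+\partial\phi(x)\big)\le\epsilon$. We write

$$q=1-\lambda\mu,\qquad a=1+\lambda\ell,\qquad \alpha=\frac{\ln a}{\ln(1/q)}.$$

Then $\ell\kappa/2\le\alpha\le\ell\kappa$, and $\alpha\to\ell\kappa$ as $\lambda\to0$.

### 2.2 Useful Lemmas

All proofs are in Appendix A.

**Lemma 2.6 (exact rate of gradient descent).** Let $G$ be $\mu$-PL, with a $1$-Lipschitz gradient and $\min G=0$. Then

$$G\big(y-\lambda\nabla G(y)\big)\le q^2\,G(y)\qquad\text{for all }y .$$

Consequently, gradient descent from any point $y_0$ converges to a minimizer $y_\infty$, and

$$\|y_k-y_\infty\|\le\kappa^{3/2}q^k\|\nabla G(y_0)\|.\tag{2}$$

Equality holds in the first inequality for $G(y)=\mu y^2/2$. The usual argument gives the factor $q$ instead of $q^2$ at $\lambda=1$ (Karimi et al., 2016). That loss is harmless in single-level optimization, but here it would double $\alpha$.

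For fixed $x$, put

$$H_k=\nabla^2_{yy}g(x,y_k(x)),\quad J_k=\nabla^2_{yx}g(x,y_k(x)),\quad M_k=I-\lambda H_k .$$

The derivative $Z_k=D_xy_k(x)$ satisfies

$$Z_0=0,\qquad Z_{k+1}=M_kZ_k-\lambda J_k.\tag{3}$$

**Lemma 2.7 (sensitivity of the attraction point).** Under Assumptions 2.1 and 2.2, the map $y^\diamond$ is $C^1$. Let $R\ge1$, and let $\mathcal X$ be a convex set on which $\|\nabla_yg(x,y_0)\|\le R$. Then, on $\mathcal X$:

1. $\|Z_k\|\le CR^\alpha$ and $\|M_{k-1}\cdots M_j\|\le CR^\alpha$ for all $j\le k$;
2. $\|Z_k-Dy^\diamond\|\le CR^{\alpha+1/2}q^{k/2}$;
3. $Z_k$ is $CkR^{2\alpha}$-Lipschitz.

The exponent has a simple origin. Gradient descent needs about $\ln R/\ln(1/q)$ steps to come close to the minimizers, and each of those steps can multiply a perturbation by $a$. All later steps together contribute a bounded factor.

## 3. Hessian/Jacobian-Free Bilevel Optimization Method

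The method differentiates $F_K(x)=f(x,y_K(x))$ in reverse mode. As in Domke (2012) and Huang (2024), second derivatives are replaced by central differences:

$$\widetilde H(x,y,v)=\frac{\nabla_yg(x,y+\delta v)-\nabla_yg(x,y-\delta v)}{2\delta},\qquad
\widetilde J(x,y,v)=\frac{\nabla_xg(x,y+\delta v)-\nabla_xg(x,y-\delta v)}{2\delta}.$$

By Assumption 2.2, these differ from $\nabla^2_{yy}g\,v$ and $(\nabla^2_{yx}g)^\top v$ by at most $\delta\|v\|^2$.

**Algorithm 1. Hessian/Jacobian-free method for attraction points**

**Input:** $x_0$, $y_0$, accuracy $\epsilon$, and parameters $K,\gamma,\delta,r$.

For $t=0,1,2,\dots$:

1. Compute $y_k=y_k(x_t)$ for $k=1,\dots,K$.
2. If $t=0$ or $\|x_t-\bar x\|>r$, set $\bar x=x_t$ and $(\bar w,\bar v)=\big(\nabla_xf(x_t,y_K),\nabla_yf(x_t,y_K)\big)$.
3. Set $w=\bar w$ and $v_K=\bar v$. For $k=K-1,\dots,0$, update
$$w\leftarrow w-\lambda\widetilde J(x_t,y_k,v_{k+1}),\qquad v_k=v_{k+1}-\lambda\widetilde H(x_t,y_k,v_{k+1}).$$
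4. Set $x_{t+1}=\arg\min_x\big\{\langle w,x\rangle+\frac1{2\gamma}\|x-x_t\|^2+\phi(x)\big\}$.
5. If $\|x_{t+1}-x_t\|\le\gamma\epsilon/4$, **return** $x_{t+1}$.

Each iteration uses $3K$ gradients of $g$. Step 2 evaluates $\nabla f$ only after $x$ has moved by more than $r$, which removes all logarithms from the number of upper-level gradients.

## 4. Convergence Analysis

### 4.1 Optimal Complexity on Unimodal $g(x,y)$

**Theorem 4.1 (upper bound).** Suppose Assumptions 2.1–2.4 hold, and let $0<\epsilon\le1/2$. Put $D=16(\Delta+3)/\epsilon$ and

$$R=1+B+D,\qquad\text{or}\qquad R=1+B\ \text{ if Assumption 2.5 holds.}$$

For suitable constants $C$ and $c$, choose

$$K=\lceil C\ln(R/\epsilon)\rceil,\qquad\gamma=\frac{c}{KR^{2\alpha}},\qquad\delta=\frac{c\,\epsilon}{KR^{3\alpha}},\qquad r=\frac{c\,\epsilon}{R^{2\alpha}}.$$

Then Algorithm 1 returns an $\epsilon$-stationary point. It evaluates

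$$O\big((\Delta+1)R^{2\alpha}\epsilon^{-2}\big)$$

gradients of $f$, and $O\big((\Delta+1)R^{2\alpha}\epsilon^{-2}\ln^2(R/\epsilon)\big)$ gradients of $g$.

In the lower bound, an algorithm may be adaptive and randomized, and it may query any point. It knows $g$ completely. Each query returns the value and all derivatives of $f$ at one point.

**Theorem 4.2 (lower bound).** There is an absolute constant $c_*>0$, and for every integer $m\ge1$ a constant $c_m>0$ depending only on $m$, with the following property. Consider either of two cases:

- **(a)** $B=0$, $\ \epsilon\le c_m/\kappa$, and $\Gamma=\big(c_*/(\kappa\epsilon)\big)^\alpha$;
- **(b)** $B\ge1/c_*$, $\ \epsilon\le c_mB^{-1/8}$, and $\Gamma=(c_*B)^\alpha$.

Suppose an algorithm makes at most $c_m(\Gamma/\epsilon)^{2/m}$ queries. Then there is an instance on which its output is not $\epsilon$-stationary with probability at least $9/10$.

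The instance has $\phi=0$ and satisfies Assumptions 2.1–2.4 with $\Delta=1$. In case (b) it also satisfies Assumption 2.5. Both $f$ and $g$ are $C^\infty$, and the derivatives of $f$ of orders $2,\dots,m+1$ have norm at most $1$.

Taking $m=1$ gives the main result.

**Corollary 4.3 (optimal complexity).** Fix $\mu,\ell,\lambda$, $\Delta\ge1$ and $B\ge0$. Under Assumptions 2.1–2.4, the dimension-free number of upper-level gradients needed to find an $\epsilon$-stationary point is

$$\Theta\big(\epsilon^{-2-2\alpha}\big)\qquad(\epsilon\to0),$$

for both deterministic and randomized algorithms. The total gradient complexity has the same order up to a factor $\ln^2(1/\epsilon)$.

Under Assumption 2.5, the number of upper-level gradients is $\Theta(B^{2\alpha}\epsilon^{-2})$ in the range of case (b), with constants independent of $B$ and $\epsilon$.

**Remark 4.4.** Take the standard step size $\lambda=1$ and $\ell=1$, so that $\alpha=\ln2/\ln\frac{\kappa}{\kappa-1}$. The complexity is $\epsilon^{-4}$ at $\kappa=2$ and about $\epsilon^{-15.2}$ at $\kappa=10$.

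The hardness persists when the initial gradient is uniformly bounded. Case (b) with the absolute constant $B=2/c_*$ gives the lower bound $c_1\,2^{\kappa}\epsilon^{-2}$ for every $\epsilon$ below an absolute constant.

**Remark 4.5.** For every fixed smoothness order $m$, case (a) gives the exponent $2(1+\alpha)/m$. A Lipschitz Hessian of $f$ therefore does not remove $\kappa$ from the exponent. Convexity of the lower level does: Theorem 4.1 then applies with every $\ell>0$ and gives $\epsilon^{-2-o(1)}$.

### 4.2 Optimal Complexity on Multimodal $g(x,y)$

To allow several local minima, Liu et al. (2022) and Huang (2024) impose the PL inequality only within attraction basins. Let $y^\diamond(x,y)$ be the limit of gradient descent on $g(x,\cdot)$ started at $y$.

**Assumption 4.6 (local PL condition).** The point $y^\diamond(x,y)$ exists for all $(x,y)$, and, with one constant $\mu$,

$$\|\nabla_yg(x,y)\|^2\ge2\mu\big(g(x,y)-g(x,y^\diamond(x,y))\big).$$

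**Theorem 4.7.** Under Assumption 2.2, Assumptions 2.1 and 4.6 are equivalent, with the same $\mu$. If they hold and $\nabla^2_{yy}g$ is nonsingular at every attraction point, then each $g(x,\cdot)$ has exactly one critical point.

**Remark 4.8.** Corollary 4.3 therefore also gives the optimal complexity under the local PL condition. Under that condition, the attraction point can depend on the initialization only when the Hessian is singular.

## 5. Hard Instances

The hard instances are meta-learning problems in which $x$ is the initialization of training. Their lower level is $g(x,y)=G(x+y)$, with $y_0=0$. Thus $x+y_k(x)$ is gradient descent on $G$ started at $x$.

We first choose a smooth radial function $\psi:\mathbb R^n\to\mathbb R$ that is nondecreasing in $\|u\|$ and equals $\ell\|u\|^2/2$ on the unit ball. For an absolute constant $C_0\ge1$, it satisfies

$$0\le\psi\le\frac{C_0}{\mu},\qquad\|\nabla\psi\|\le C_0\ell,\qquad-\frac{\mu}{16}I\preceq\nabla^2\psi\preceq\ell I,\qquad\|\nabla^3\psi\|\le\frac12.\tag{4}$$

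Such a function is constructed in Appendix A.3. Fix a small absolute constant $\eta\le1/16$, then a large absolute constant $C_1\ge2C_0/\eta$, and put $\nu=C_1/\mu$. For $(e,u)\in\mathbb R\times\mathbb R^n$, define

$$G(e,u)=\frac{\mu\nu^2}{2}(\zeta+\eta\tau)^2-\tau^2\psi(u),\qquad\zeta=\frac e\nu,\quad\tau=\tanh\zeta.\tag{5}$$

While $e$ is large, it decays at the slowest rate that the PL condition allows. During that time, a small $u$ grows at the fastest rate that the curvature bound allows. The factor $\tau^2$ stops this growth near the minimizers $\{e=0\}$.

**Lemma 5.1.** The function $G$ is $\mu$-PL, $-\ell I\preceq\nabla^2G\preceq I$, and $\|\nabla^3G\|\le1$.

Write $x=(s,\xi)\in\mathbb R\times\mathbb R^n$, and let $(0,U(x))$ be the limit of gradient descent on $G$ from $x$.

**Lemma 5.2.** For all $x=(s,\xi)$ and $b\in\mathbb R^n$:

1. $|\langle\partial_sU,b\rangle|\le\|(D_\xi U)^\top b\|$;
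2. $\|(D_\xi U)^\top b\|\ge\frac12(1+|s|/\nu)^{-1/8}\|b\|$;
3. if $\|U(x)\|\le1$, then $\|(D_\xi U)^\top b\|\ge\frac12\big(|s|/(15\nu)\big)^\alpha\|b\|$.

The hyper-objective has the form $\vartheta(s)+h(U(x))$, where $h$ is a hard single-level function. The first term forces $s$ to be of order $1/\epsilon$. By part 3, the algorithm must then make $\nabla h$ as small as $O(\epsilon^{1+\alpha})$. Parts 1 and 2 exclude easier stationary points elsewhere.

## 6. Conclusions

We determined the gradient complexity of nonconvex-PL bilevel optimization when gradient descent selects the lower-level solution. Without a nonsingular Hessian, the optimal exponent of $1/\epsilon$ is $2+2\alpha$, and a Hessian/Jacobian-free method attains it. The number of upper-level gradients is tight up to constants. A factor $\ln^2(1/\epsilon)$ remains between the bounds on the total number of gradients. Noisy lower-level gradients and training with momentum are left open.

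## A. Detailed Convergence Analysis

We first state two known results. The first is the hard function of Carmon et al. (2020) for randomized algorithms, with its quadratic term $\|z\|^2/10$ written separately.

**Lemma A.1 (Carmon et al., 2020).** For every integer $T\ge1$, there are a dimension $n$ and a random $C^\infty$ function $\chi:\mathbb R^n\to\mathbb R$ with the following properties.

1. $\chi(0)-\inf\chi\le12T$ and $\|\nabla\chi\|\le23\sqrt T$. For each $j\ge2$, $\|\nabla^j\chi\|$ is bounded by a constant depending only on $j$.
2. Suppose a randomized algorithm produces $z_1,\dots,z_T$, each from the values and derivatives of $\chi$ at the earlier points. With probability at least $9/10$, $\|\nabla\chi(z_i)+z_i/5\|>1/2$ for all $i\le T$.

The second appears in related forms in Arbel and Mairal (2022) and Chen, Xu and Zhang (2024). We include a proof below.

**Lemma A.2.** Under Assumptions 2.1 and 2.2, let $y$ minimize $g(x,\cdot)$, and put $H=\nabla^2_{yy}g(x,y)$ and $J=\nabla^2_{yx}g(x,y)$. Then the eigenvalues of $H$ lie in $\{0\}\cup[\mu,1]$, and $\operatorname{range}J\subseteq\operatorname{range}H$.

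### A.1 Proofs of the Useful Lemmas

**Proof of Lemma 2.6.** By continuity in $\lambda$, it suffices to prove the first inequality for $\lambda<1$. Define

$$\widehat G(z)=\max_y\Big\{G(y)-\frac{\|y-z\|^2}{2\lambda}\Big\}\ \ge\ G(z)\ \ge\ 0 .$$

The maximand is strongly concave. Its maximizer is the unique $y$ with $z=y-\lambda\nabla G(y)$, and this $y$ is a Lipschitz function of $z$. Hence $\widehat G$ has a Lipschitz gradient, and

$$\nabla\widehat G(z)=\nabla G(y),\qquad\widehat G(z)=G(y)-\frac\lambda2\|\nabla G(y)\|^2 .$$

Applying the PL inequality for $G$ to either term of the last expression gives

$$\widehat G(z)\le q\,G(y),\qquad\widehat G(z)\le\frac{q}{2\mu}\|\nabla\widehat G(z)\|^2.\tag{6}$$

The second inequality holds at every $z$. So, along the gradient flow of $\widehat G$, the value tends to zero, and $\widehat G^{1/2}$ decreases by at least $\sqrt{\mu/(2q)}$ per unit length. Follow this flow from $z$ to a point $z'$ with $\widehat G(z')=q^2\widehat G(z)$. Then

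$$\|z'-z\|^2\le\frac{2q}{\mu}(1-q)^2\,\widehat G(z).$$

By the definition of $\widehat G(z')$ and the identity $1-q=\lambda\mu$,

$$G(z)\le\widehat G(z')+\frac{\|z-z'\|^2}{2\lambda}\le\big(q^2+q(1-q)\big)\widehat G(z)=q\,\widehat G(z).$$

With the first inequality in (6), this gives $G(z)\le q^2G(y)$.

For the second claim, smoothness and the PL inequality give

$$\|\nabla G(y_k)\|^2\le2G(y_k)\le2q^{2k}G(y_0)\le\kappa q^{2k}\|\nabla G(y_0)\|^2 .$$

Summing the step lengths from index $k$ onwards proves (2). ∎

**Proof of Lemma A.2.** Since $y$ is a minimizer, $H\succeq0$. Let $v$ be a unit eigenvector with eigenvalue $\sigma$. The PL inequality at $y+sv$ gives $\sigma^2s^2\ge\mu\sigma s^2+O(s^3)$, so $\sigma=0$ or $\sigma\ge\mu$.

Now let $w\in\mathbb R^d$ be a unit vector. For $s>0$ we have $\|\nabla_yg(x+sw,y)\|\le s$. By (2), the function $g(x+sw,\cdot)$ has a minimizer $y'$ with $\|y'-y\|=O(s)$. Hence

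$$0=\nabla_yg(x+sw,y')=sJw+H(y'-y)+O(s^2).$$

Project onto $\ker H$, divide by $s$, and let $s\to0$. This shows that $Jw\in\operatorname{range}H$. ∎

**Proof of Lemma 2.7.** Put $N=\lceil\ln R/\ln(1/q)\rceil$ and $n(k)=\min(k,N)$. Then $Rq^N\le1$ and $a^N\le aR^\alpha$. Fix $x\in\mathcal X$, and let $H,J$ be the Hessian blocks at $(x,y^\diamond(x))$. By (2),

$$\|H_k-H\|+\|J_k-J\|\le Cq^{k-N}.\tag{7}$$

*Products.* Assumption 2.2 gives $\|M_k\|\le a$. Since $\|I-\lambda H\|\le1$, inequality (7) also gives $\|M_k\|\le1+Cq^{k-N}$. Use the first bound for indices below $N$ and the second for the others. This yields

$$\|M_{k-1}\cdots M_j\|\le Ca^{n(k)-n(j)}.\tag{8}$$

*Size of $Z_k$.* Recursion (3) gives $\|Z_k\|\le(a^k-1)/\ell$, which we use for $k\le N$. For larger $k$, put $A=-H^\dagger J$. By Lemma A.2, $\|A\|\le\kappa$ and $HA+J=0$. Therefore

$$Z_{k+1}-A=M_k(Z_k-A)-\lambda(H_kA+J_k),\qquad\|H_kA+J_k\|\le Cq^{k-N}.$$

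The last terms are summable over $k\ge N$. By (8),

$$\|Z_k\|\le Ca^{n(k)}\qquad\text{for all }k.\tag{9}$$

This proves part 1.

*Convergence of $Z_k$.* Put $E_k=H(Z_k-A)=HZ_k+J$. For $k\ge N$, relations (3), (7) and (9) give

$$Z_{k+1}-Z_k=-\lambda E_k+O(a^Nq^{k-N}),\qquad E_{k+1}=(I-\lambda H)E_k+O(a^Nq^{k-N}).$$

The columns of $E_k$ lie in $\operatorname{range}H$, where $I-\lambda H$ has norm at most $q$. Hence $\|E_{N+j}\|\le Ca^N(1+j)q^j$. It follows that $Z_k$ has a limit $Z_\infty$, and

$$\|Z_{N+j}-Z_\infty\|\le Ca^Nq^{j/2}.$$

Since $q^{-N}\le R/q$, we obtain $\|Z_k-Z_\infty\|\le CR^{\alpha+1/2}q^{k/2}$ for $k\ge N$. For $k<N$, the same bound follows from (9) and $Rq^k\ge1$.

Every ball is an admissible set $\mathcal X$ for some $R$. So $y_k$ and $Z_k$ converge locally uniformly, which shows that $y^\diamond$ is $C^1$ with $Dy^\diamond=Z_\infty$. This proves part 2.

*Lipschitz continuity.* Let primes denote the quantities at $x'\in\mathcal X$. By (9) and convexity of $\mathcal X$, we have $\|y_j-y_j'\|\le Ca^{n(j)}\|x-x'\|$. In the recursion

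$$Z_{j+1}-Z'_{j+1}=M_j(Z_j-Z_j')-\lambda\big[(H_j-H_j')Z_j'+J_j-J_j'\big],$$

the bracket therefore has norm at most $Ca^{2n(j)}\|x-x'\|$. By (8),

$$\|Z_k-Z_k'\|\le C\sum_{j<k}a^{N-n(j)}a^{2n(j)}\|x-x'\|\le Cka^{2N}\|x-x'\|.$$

This proves part 3. ∎

### A.2 Convergence Analysis of Algorithm 1

**Proof of Theorem 4.1.** Let $\mathcal X=\{x\in\operatorname{dom}\phi:\|x-x_0\|\le D+1\}$. For either choice of $R$, we have $\|\nabla_yg(x,y_0)\|\le R$ on $\mathcal X$. Let $\Lambda=CR^\alpha\ge1$ be the bound in part 1 of Lemma 2.7.

*Step 1: the truncated objective.* We have $\nabla F_K=\nabla_xf+Z_K^\top\nabla_yf$, with the gradients of $f$ taken at $(x,y_K(x))$. By (2) and Lemma 2.7, on $\mathcal X$,

$$|F_K-F^\diamond|\le CRq^K,\qquad\|\nabla F_K-\nabla F^\diamond\|\le CR^{\alpha+1}q^{K/2},$$

and $\nabla F_K$ is $CKR^{2\alpha}$-Lipschitz. With the stated parameters, $\gamma\le1$, the gradient $\nabla F_K$ is $1/\gamma$-Lipschitz on $\mathcal X$, and

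$$|F_K-F^\diamond|\le1,\qquad\|\nabla F_K-\nabla F^\diamond\|\le\epsilon/16.\tag{10}$$

*Step 2: the gradient estimate.* Suppose $x_0,\dots,x_t\in\mathcal X$. In the backward pass, $v_k$ differs from $M_kv_{k+1}$ by at most $\delta\|v_{k+1}\|^2$, and $\|v_K\|\le1$. Since $4K\Lambda^2\delta\le1$, backward induction gives

$$\|v_k\|\le\Lambda+K\Lambda\delta(2\Lambda)^2\le2\Lambda .$$

By (3), the quantity $w+Z_k^\top v_k$ would stay constant during the backward pass if the finite differences were exact. It therefore changes by at most $4\delta\Lambda^2(1+\Lambda)$ per step. Since $Z_0=0$, the final vector $w$ satisfies

$$\|w-\bar w-Z_K^\top\bar v\|\le8K\delta\Lambda^3 .$$

Because $\|x_t-\bar x\|\le r$, we also have $\|\bar w+Z_K^\top\bar v-\nabla F_K(x_t)\|\le(1+\Lambda)^2r$. The choices of $\delta$ and $r$ give

$$\|w-\nabla F_K(x_t)\|\le\epsilon/16.\tag{11}$$

*Step 3: the iterates stay in $\mathcal X$.* Put $\Phi_K=F_K+\phi$ and

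$$Q(z)=\langle w,z-x_t\rangle+\frac{\|z-x_t\|^2}{2\gamma}+\phi(z)-\phi(x_t).$$

This function is $1/\gamma$-strongly convex, vanishes at $x_t$, and is minimized at $x_{t+1}$. Hence $Q(x_{t+1})\le-\|x_{t+1}-x_t\|^2/(2\gamma)$.

Suppose iteration $t$ does not return, so that $\|x_{t+1}-x_t\|>\gamma\epsilon/4$. By convexity, $Q(z)\le-\frac\epsilon8\|z-x_t\|$ on the segment $[x_t,x_{t+1}]$. For every $z\in\mathcal X$ on that segment, smoothness and (11) give

$$\Phi_K(z)\le\Phi_K(x_t)+Q(z)+\frac\epsilon{16}\|z-x_t\|\le\Phi_K(x_t)-\frac\epsilon{16}\|z-x_t\|.$$

By (10), $\Phi_K\ge\Phi_K(x_0)-\Delta-2$ on $\mathcal X$. Consider the polygonal path formed by the steps that do not return. Any initial part of it that lies in $\mathcal X$ has length at most $16(\Delta+2)/\epsilon<D$. The path therefore never leaves $\mathcal X$, and its total length is less than $D$.

*Step 4: the counts.* There are at most $1+4D/(\gamma\epsilon)$ iterations, each using $3K$ gradients of $g$. Between two evaluations of $\nabla f$, the path has length greater than $r$, so there are at most $1+D/r$ evaluations. These are the claimed bounds.

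*Step 5: the output.* The last step has length at most $\gamma\epsilon/4\le1$, so $x_{t+1}\in\mathcal X$. Its optimality condition is $(x_t-x_{t+1})/\gamma-w\in\partial\phi(x_{t+1})$. By (10), (11) and the Lipschitz bound on $\nabla F_K$,

$$\operatorname{dist}\big(0,\nabla F^\diamond(x_{t+1})+\partial\phi(x_{t+1})\big)\le\frac\epsilon4+\|\nabla F^\diamond(x_{t+1})-w\|\le\frac\epsilon4+\frac\epsilon{16}+\frac\epsilon4+\frac\epsilon{16}<\epsilon.\qquad∎$$

### A.3 Analysis of the Hard Instances

**Construction of $\psi$.** Fix two smooth functions on $[0,\infty)$:

- $\sigma_0$ is concave, equals the identity on $[0,1]$, and is constant on $[2,\infty)$;
- $\omega$ is nonincreasing, equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and satisfies $|\omega'|\le2$.

Put $\sigma(\rho)=\sigma_0(\rho)\,\omega(\mu\rho/64)$ and $\Psi(u)=\int_0^{\|u\|}\sigma(\rho)\,d\rho$. Then $0\le\sigma\le2$ and $0\le\Psi\le256/\mu$. At radius $\rho$, the eigenvalues of $\nabla^2\Psi$ are $\sigma'(\rho)\in[-\mu/16,1]$ and $\sigma(\rho)/\rho\in[0,1]$.

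The function $\Psi$ is quadratic on the unit ball. Outside that ball, the first three derivatives of $\|u\|$ are bounded by absolute constants. So $\|\nabla^3\Psi\|$ is bounded by an absolute constant. For a sufficiently large absolute constant $A_0\ge1$, the function $\psi(u)=\ell A_0^2\Psi(u/A_0)$ satisfies (4).

**Proof of Lemma 5.1.** The function $G$ is even in $e$, so assume $\zeta\ge0$. We use the inequalities

$$\zeta(1-\tau^2)\le\tau\le\min(1,\zeta).$$

Put $\bar\psi=\psi/(\mu\nu^2)$, so that $0\le\bar\psi\le C_0/C_1^2\le\eta/2$. Expanding (5) gives $G\ge\mu e^2/2$. Hence $\min G=0$, attained exactly on $\{e=0\}$. Next,

$$\partial_eG=\mu\nu\Big[\zeta+\eta\tau+(1-\tau^2)\big(\eta(\zeta+\eta\tau)-2\tau\bar\psi\big)\Big],$$

and therefore

$$\mu\nu(\zeta+\eta\tau)\le\partial_eG\le\mu\nu(\zeta+3\eta\tau).\tag{12}$$

The left inequality and $\psi\ge0$ give $(\partial_eG)^2\ge2\mu G$. This is the PL condition.

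The second and third derivatives of $\zeta\tanh\zeta$ and $\tanh^2\zeta$ are bounded. For $\eta$ small enough, we therefore have

$$\frac\mu2\le\partial_e^2G\le\frac{3\mu}2,\qquad\nabla^2_{uu}G=-\tau^2\nabla^2\psi,\qquad\beta:=\|\partial_e\nabla_uG\|\le\eta\mu\ell\,\tau(1-\tau^2).\tag{13}$$

The last bound uses $\partial_e\nabla_uG=-2\tau(1-\tau^2)\nabla\psi/\nu$ and $C_1\ge2C_0/\eta$. By (13), every eigenvalue of $\nabla^2G$ is at least $-\ell\tau^2-\beta\ge-\ell$ and at most $3\mu/2+\beta\le1$.

Finally, $\|\nabla^3_{uuu}G\|\le1/2$. Each block of $\nabla^3G$ that involves $e$ is bounded by an absolute constant times $1/C_1$. So $\|\nabla^3G\|\le1$ when $C_1$ is large. ∎

**Proof of Lemma 5.2.** By symmetry, assume $s\ge0$. Let $(e_k,u_k)$ be the gradient descent trajectory from $x$, and let $\zeta_k,\tau_k,\beta_k$ be the corresponding values of $\zeta,\tau,\beta$. Thus $\zeta_0=s/\nu$.

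*Step 1: the trajectory.* Since $u_{k+1}=u_k+\lambda\tau_k^2\nabla\psi(u_k)$, the norm $\|u_k\|$ is nondecreasing. By (12),

$$0\le\zeta_{k+1}\le q\zeta_k,\qquad\zeta_{k+1}+1\ge q(\zeta_k+1).\tag{14}$$

We claim that

$$\sum_k\lambda\beta_k\le2\eta,\qquad\frac{\ln(\zeta_0/15)}{\ln(1/q)}\le\sum_k\tau_k^2\le\frac{2+\ln(1+\zeta_0)}{\lambda\mu}.\tag{15}$$

By the first part of (14), each of the sums $\sum_{\zeta_k<1}\zeta_k$ and $\sum_{\zeta_k\ge1}1/\zeta_k$ is at most $1/(1-q)$. Since $\tau(1-\tau^2)\le\min(\zeta,1/\zeta)$, the first inequality in (15) follows. The last one follows from $\tau_k^2\le\min(1,q^{2k}\zeta_0^2)$.

For the middle inequality, at least $\ln(\zeta_0/2)/\ln(1/q)$ indices satisfy $q^k\zeta_0\ge2$. For each of them, (14) gives $\zeta_k\ge1$, and $\tau_k^2\ge1-1/\zeta_k$. Hence

$$\sum_k\tau_k^2\ge\frac{\ln(\zeta_0/2)}{\ln(1/q)}-\frac1{1-q}\ge\frac{\ln(\zeta_0/2)-2}{\ln(1/q)},$$

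where the last step uses $q\ge1/2$. Since $2\exp(2)<15$, this proves (15).

*Step 2: an invariant cone.* Fix $K$, and define $(b'_k,b_k)\in\mathbb R\times\mathbb R^n$ by

$$(b'_K,b_K)=(0,b),\qquad(b'_k,b_k)=\big(I-\lambda\nabla^2G(e_k,u_k)\big)(b'_{k+1},b_{k+1}).$$

Then $(b'_0,b_0)$ is the gradient of $\langle u_K,b\rangle$ with respect to $x$. By Lemma 2.7, it converges to $\big(\langle\partial_sU,b\rangle,(D_\xi U)^\top b\big)$ as $K\to\infty$.

Let $X_k$ be the smallest eigenvalue of $I+\lambda\tau_k^2\nabla^2\psi(u_k)$. If $|b'_{k+1}|\le\|b_{k+1}\|$, then (4) and (13) give

$$|b'_k|\le\Big(1-\frac{\lambda\mu}2+\lambda\beta_k\Big)\|b_{k+1}\|\le\Big(1-\frac{7\lambda\mu}{16}\Big)\|b_{k+1}\|,$$

$$\|b_k\|\ge(X_k-\lambda\beta_k)\|b_{k+1}\|\ge\Big(1-\frac{\lambda\mu}8\Big)\|b_{k+1}\|.$$

By backward induction, $|b'_k|\le\|b_k\|$ for all $k$. This proves part 1.

*Step 3: growth.* Since $X_k\ge1/2$ and $\eta\le1/16$, the first bound in (15) gives

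$$\|b_0\|\ge\Big(1-2\sum_k\lambda\beta_k\Big)\|b\|\prod_{k<K}X_k\ge\frac34\|b\|\prod_{k<K}X_k .$$

In general, $X_k\ge1-\lambda\mu\tau_k^2/16\ge\exp(-\lambda\mu\tau_k^2/8)$. By (15), the product is at least $\exp(-1/4)(1+\zeta_0)^{-1/8}$. This proves part 2.

If $\|U(x)\|\le1$, then every $u_k$ lies in the unit ball. In that case $X_k=1+\lambda\ell\tau_k^2\ge a^{\tau_k^2}$, by concavity of the logarithm. By (15), the infinite product is at least $(\zeta_0/15)^\alpha$. This proves part 3. ∎

### A.4 Proof of the Lower Bound

**Proof of Theorem 4.2.** In this proof, constants depend only on $m$. Put $c_*=1/(180C_1)$.

*Step 1: a hard function with stationary points only in the unit ball.* Fix two smooth, convex, nonnegative radial functions on $\mathbb R^n$, with profiles independent of $n$:

- $\Upsilon(z)$ equals $\|z\|^2/10$ for $\|z\|\le230$ and has constant slope for $\|z\|\ge231$;
- $W(u)$ vanishes for $\|u\|\le1/2$ and has slope $1$ for $\|u\|\ge1$.

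For an integer $T$ chosen below, take $\chi$ from Lemma A.1 and put

$$h(u)=c'\Big[T^{-(m+1)/2}\Big(\chi(460\sqrt T\,u)+T\,\Upsilon(460u)\Big)+W(u)\Big].$$

The derivatives of the bracket of orders $1,\dots,m+1$ are bounded independently of $T$ and $n$. Its value at $0$ exceeds its infimum by at most $12$. Choose $c'>0$, depending only on $m$, so that $h(0)-\inf h\le1/2$ and $\|\nabla^jh\|\le2^{-j-1}$ for $1\le j\le m+1$.

Write $z=460\sqrt T\,u$. For $\|u\|\le1/2$,

$$\nabla h(u)=460\,c'\,T^{-m/2}\big(\nabla\chi(z)+z/5\big).$$

For $\|u\|\ge1/2$, the radial derivative in $z$ of $\chi(z)+T\Upsilon(z/\sqrt T)$ is at least $46\sqrt T-23\sqrt T$. Together with Lemma A.1, this gives two properties.

- **(H1)** $\|\nabla h(u)\|\ge c'$ whenever $\|u\|\ge1$.
- **(H2)** If a randomized algorithm makes at most $T-1$ queries to $h$ and outputs $u$, then $\|\nabla h(u)\|>c'T^{-m/2}$ with probability at least $9/10$.

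*Step 2: case (a).* Write $x=(s,\xi)$ and $y=(y',y'')$ in $\mathbb R\times\mathbb R^n$, and take $x_0=y_0=0$. Define

$$g(x,y)=G(x+y),\qquad f(x,y)=\vartheta(s)+h(\xi+y''),$$

$$\vartheta(s)=3\epsilon\sqrt{1+(s-s_*)^2},\qquad s_*=\frac1{6\epsilon}.$$

Lemma 5.1 gives Assumptions 2.1 and 2.2. For $c_m$ small, $f$ satisfies Assumption 2.3 and the stated derivative bounds. The hyper-objective is

$$F^\diamond(x)=\vartheta(s)+h(U(x)).$$

We have $\nabla G(0)=0$, $U(0)=0$ and $\vartheta(0)-\min\vartheta\le1/2$. So Assumption 2.4 holds with $\Delta=1$ and $B=0$.

Suppose $\|\nabla F^\diamond(x)\|\le\epsilon$, and put $b=\nabla h(U(x))$. Then $\|(D_\xi U)^\top b\|\le\epsilon$. Part 1 of Lemma 5.2 gives $|\vartheta'(s)|\le2\epsilon$, so $|s-s_*|\le1$. In particular,

$$\frac{15c_*}{\kappa\epsilon}=\frac1{12\nu\epsilon}\le\frac s\nu\le\frac1\epsilon .$$

Part 2 now gives $\|b\|\le2\epsilon(1+1/\epsilon)^{1/8}<c'$, provided $c_m$ is small. By (H1), $\|U(x)\|<1$. Part 3 then yields

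$$\|\nabla h(U(x))\|\le2\epsilon/\Gamma.\tag{16}$$

*Step 3: case (b).* Fix $s=\nu B/(2C_1)$, let $\xi$ alone be the upper-level variable, and omit $\vartheta$. Start at $\xi=0$. By (4) and (12),

$$\|\nabla G(s,\xi)\|\le C_1(s/\nu+2)\le B\qquad\text{for all }\xi .$$

Since $U(s,0)=0$, Assumptions 2.1–2.5 hold with $\Delta=1$.

At an $\epsilon$-stationary point, part 2 of Lemma 5.2 gives $\|\nabla h(U)\|\le2\epsilon(1+B)^{1/8}<c'$, provided $c_m$ is small. So $\|U\|<1$ by (H1). Since $s/(15\nu)\ge c_*B$, part 3 again yields (16).

*Step 4: the reduction.* In both cases $\Gamma\ge1$ when $c_m\le c_*$. Choose

$$T=\Big\lfloor\big(c'\Gamma/(2\epsilon)\big)^{2/m}\Big\rfloor .$$

For $c_m$ small, the given bilevel algorithm makes at most $T-1$ queries.

The functions $g$, $\vartheta$ and $U$ do not depend on $\chi$. Each query to $f$ can therefore be answered with one query to $h$, and $U(x)$ is determined by the output $x$ without further queries. By (H2), with probability at least $9/10$,

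$$\|\nabla h(U(x))\|>c'T^{-m/2}\ge2\epsilon/\Gamma .$$

By (16), the output is then not $\epsilon$-stationary. Averaging over $\chi$ gives a fixed instance on which the failure probability is at least $9/10$. ∎

### A.5 Analysis under the Local PL Condition

**Proof of Theorem 4.7.** By Lemma 2.6, Assumption 2.1 implies Assumption 4.6. For the converse, fix $x$, and write $G=g(x,\cdot)$ and $\pi(y)=y^\diamond(x,y)$. The image of $\pi$ is the set of critical points of $G$.

*Step 1: linear convergence.* Along the trajectory $y_k$ from $y$, the point $\pi(y_k)=\pi(y)$ is constant. The gaps $d_k=G(y_k)-G(\pi(y))\ge0$ satisfy

$$d_{k+1}\le d_k-\frac\lambda2\|\nabla G(y_k)\|^2\le q\,d_k .$$

Hence $\|\nabla G(y_k)\|^2\le2q^kd_0/\lambda$. Since $d_0\le\|\nabla G(y)\|^2/(2\mu)$, summing the steps gives

$$\|y_k-\pi(y)\|\le Cq^{k/2}\|\nabla G(y)\|.\tag{17}$$

*Step 2: no negative curvature at critical points.* Suppose $\nabla G(z)=0$ and $\nabla^2G(z)$ has a unit eigenvector $v$ with eigenvalue $-\sigma<0$. For small $s>0$, put $z'=\pi(z+sv)$. Then

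$$G(z')\le G(z+sv)\le G(z)-\sigma s^2/4,$$

while (17) gives $\|z'-z\|=O(s)$. Both $z$ and $z'$ are critical, and the Hessian is Lipschitz. The trapezoid rule on the segment $[z,z']$ therefore gives $|G(z')-G(z)|=O(s^3)$, a contradiction.

*Step 3: a single critical value.* By Step 2,

$$\|I-\lambda\nabla^2G(y_k)\|\le1+\lambda\|y_k-\pi(y)\|.$$

By (17), the product of these bounds over all $k$ is bounded uniformly for $y$ in any ball. So the maps $y\mapsto y_k$ are uniformly Lipschitz on that ball, and their limit $\pi$ is Lipschitz there. Since $\pi(y)$ is critical,

$$|G(\pi(y'))-G(\pi(y))|\le\tfrac12\|\pi(y')-\pi(y)\|^2 .$$

Thus $G\circ\pi$ has derivative zero everywhere and is constant. Because $G\ge G\circ\pi$, this constant is $\min G$. Assumption 4.6 is therefore the global PL inequality.

Finally, the critical set $\pi(\mathbb R^p)$ is connected. If the Hessian is nonsingular on it, its points are isolated, so it is a single point. ∎

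## B. Related Works

**Nonconvex-PL bilevel optimization.** Our starting point is Section 4.2 of Huang (2024), which studies $F^\diamond$ under a nonsingular Hessian. By Theorem 4.7, the minimizer is unique in that setting.

Chen, Xu and Zhang (2024) allow many minimizers but assume that $\sigma f+g$ is $\mu$-PL for all small $\sigma>0$. For any two minimizers $y,y'$ of $g(x,\cdot)$, this gives

$$\sigma\|\nabla_yf(x,y)\|^2\ge2\mu\big(f(x,y)-f(x,y')\big).$$

Letting $\sigma\to0$ shows that $f(x,\cdot)$ is constant on the minimizers. In both settings, the choice of minimizer has no effect on the objective. Chen, Li and So (2025) and Masiha et al. (2026) study optimistic or pessimistic choices, which define objectives different from $F^\diamond$.

**Implicit-gradient residuals.** Xiao et al. (2023) obtain the rate $\tilde O(\epsilon^{-2})$ for a residual based on $\nabla_xf-J^\top H^\dagger\nabla_yf$, assuming a uniform gap in the nonzero singular values of the Hessian. When $H$ is singular, this vector need not equal $\nabla F^\diamond$. At the attraction point of our instance in case (a), it equals $(\vartheta'(s),\nabla h(U))$ and so misses the factor $(D_\xi U)^\top$.

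**Differentiating the training limit.** Differentiability of limit maps goes back to Falconer (1983). Arbel and Mairal (2022) proved it for gradient-flow selections of parametric Morse-Bott functions near local minimizers. Boumal et al. (2026) showed that the gradient-flow limit map of a smooth PL function is a smooth fiber bundle. Lemmas 2.7 and 5.2 give the sharp growth exponent of the derivative for gradient descent.

Large derivatives of unrolled training are well documented (Metz et al., 2019). Upper bounds that grow exponentially with a finite training horizon appear in Ji et al. (2022), and Bolte et al. (2025) analyze unrolling under a Morse condition. Theorem 4.2 shows that this amplification limits every algorithm, even when training converges linearly to a global minimizer.

**The rate of gradient descent.** Abbaszadehpeivasti et al. (2023) improved the classical PL rate by performance estimation. Chen, Chewi, Salim and Wibisono (2022) proved the sharp factor $(1+\lambda\mu)^{-2}$ for the proximal point method. Lemma 2.6 is the counterpart of their result for explicit steps, and its proof treats a gradient step on $G$ as a proximal step on $\widehat G$.

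**Lower bounds.** Our hard function $h$ is built on the construction of Carmon et al. (2020). The lower bounds of Chen, Ji and Zhang (2025) for strongly convex lower levels, and of Pan and Li (2026) for nonconvex-PL minimax problems, are $\epsilon^{-2}$ times a power of $\kappa$. Corollary 4.3 shows that Problem (1) has no upper bound of that form.
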